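# Convex penalized and constrained LAD estimation at the model selection rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wu, Liang and Yang (2022) bounded the error of the $L_1$ penalized LAD estimator by $\sqrt{\max(m,k-m)\log(p)/n}$, for a bounded number $k$ of nonzero coefficients and $m$ equality constraints acting only on them. We show that adding a suitable norm to the penalty gives the order $\sqrt{(k-m+1+\log N_k)/n}$, whenever this quantity is small. Here $N_k$ counts the supports of size $k$ that the constraints allow. The linear equality and inequality constraints are arbitrary, $k$ and $m$ may grow, and the errors need only a positive continuous density at their median. The fixed design must satisfy restricted eigenvalue conditions, and the tuning uses $k$ and $m$. For well-conditioned sub-Gaussian designs, a similar bound holds for sparsity of $D\beta$, for every matrix $D$ and without knowledge of $k$. The order is optimal in the worst case over constraints. The main step constructs a norm adapted to any finite family of subspaces. We do not claim that this norm is efficiently computable in general. For tree orders and for fusion on any connected graph, under sub-Gaussian designs, we give an explicit second-order cone program.

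**Keywords** High dimensional regression · Linear constraints · LAD · Generalized lasso · Union of subspaces · Minimax rate

## 1 Introduction

Prior knowledge about regression coefficients often takes the form of linear equalities and inequalities, and the constrained lasso (Gaines et al. 2018; James et al. 2020) was designed to use it. To allow heavy-tailed errors in the model

$$y_i=x_i'\beta_0+\varepsilon_i,\qquad i=1,\dots,n,\quad \beta_0\in R^p,$$

Wu et al. (2022) studied the penalized and constrained least absolute deviation (pcLAD) estimator

$$\arg\min_{\beta\in K}\ \|y-X\beta\|_1+n\lambda\|\beta\|_1,\qquad K=\{\beta: C_1\beta=b_1,\ C_2\beta\le b_2\}. \tag{1}$$

Their main result, Theorem 2, is the bound

$$\|\hat\beta-\beta_0\|_2=O\Big(\sqrt{\max(m,k-m)\log(p)/n}\Big). \tag{2}$$

It requires that $k$ be bounded, that there be only equality constraints, and that these involve only the nonzero coefficients. Since $\max(m,k-m)\ge k/2$, it has the same order as the unconstrained bounds of Belloni and Chernozhukov (2011) and Wang (2013). Wu et al. ask for a theory with growing $k$ and $m$, for a bound that keeps decreasing in $m$, and for a near oracle property in generalized lasso problems. They discuss inequality constraints only informally.

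Two lines of work bear on these questions. The first studies given convex penalties. For ordinary sparsity, Slope reaches the squared error $k\log(p/k)/n$ (Su and Candès 2016; Bellec et al. 2018; see Alquier et al. 2019 for Lipschitz losses). For other penalties and constraints, the error is governed by a Gaussian width or a related quantity (Chandrasekaran et al. 2012; Oymak and Hassibi 2016; Sivakumar and Banerjee 2017; Han 2022). That quantity can far exceed the number of free parameters. For example, total variation minimization needs about $\sqrt{kp}$ observations for some signals with $k$ jumps (Cai and Xu 2015). Convex penalties or sets tailored to a model are studied by Rao et al. (2012), Traonmilin et al. (2024) and Neykov (2026).

The second line uses nonconvex search. Least squares selection among $N$ models of dimension $d$ has squared error of order $(d+\log N)/n$ (Barron et al. 1999; Abramovich and Grinshtein 2013), and Chen and Lee (2023) treat subset selection for quantile regression. We call $(d+\log N)/n$ the model selection rate. We know of no earlier result showing that a convex penalty reaches it for every family of models.

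In this paper we prove that such a penalty always exists, and that it can be taken to be a norm. For a fixed design under restricted eigenvalue conditions, adding this norm to (1) replaces (2) by

$$\|\hat\beta-\beta_0\|_2=O\Big(\sqrt{(k-m+1+\log N_k)/n}\Big), \tag{3}$$

provided the right side is small. Here $m$ is the rank of the equality constraints on the true support, and $N_k$ is the number of supports of size $k$ that occur in $K$. The order (3) is never larger than (2), and under monotone order constraints it does not depend on $p$. For sub-Gaussian designs we also cover sparsity of $D\beta$ with no condition on $D$. For standard Gaussian designs we obtain the best possible constant in front of $\log N_k$.

These results concern a modified penalty and are not claims about (1) itself. The general norm is defined by a limiting procedure. We give a tractable norm only for tree orders and fusion problems.

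Section 2 evaluates the new rate in examples. Section 3 states the construction, the error bounds and the lower bound. Section 4 gives the explicit program, and Sect. 5 discusses what remains open. The proofs are in the appendices.

## 2 Motivating examples

Let $D$ be a matrix with $p$ columns; ordinary sparsity is the case $D=I_p$. Call a set $S$ *feasible* if $S=\mathrm{supp}(D\beta)$ for some $\beta\in K$, and put

$$V_S=\mathrm{span}\{\beta\in K:\mathrm{supp}(D\beta)\subset S\},\qquad d_S=\max(1,\dim V_S).$$

Let $N_k$ be the number of feasible sets of size $k$. Write $A=\mathrm{supp}(D\beta_0)$ and $k=|A|$, and let $B$ be the complement of $A$. The target for the squared error is $(d_A+\log N_k)/n$.

### 2.1 Equality constraints

Let $D=I_p$, and let $m$ be the rank of the columns of $C_1$ indexed by $A$. The solutions of $C_1\beta=b_1$ supported in $A$ form an affine space of dimension $k-m$. Hence

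$$d_A\le k-m+1,\qquad N_k\le\binom pk. \tag{4}$$

Both numbers can be small. If the coefficients are constrained to be equal within blocks of length $l$, then $d_A=k/l$ and $N_k=\binom{p/l}{k/l}$.

### 2.2 Monotonic order estimation

Under $\beta_1\le\dots\le\beta_p$, a support is the union of an initial and a final segment. Thus $N_k\le k+1$, and the target is at most of order $k/n$ however large $p$ is. Wu et al. (2022, Sect. 3.3) anticipated the bound (2) for this problem.

### 2.3 Generalized and fused LAD lasso

If $D$ has $J$ rows and $k\ge1$, then $d_A\le\dim\ker D+k$ and $N_k\le\binom Jk$. The target is at most of order

$$\{\dim\ker D+k\log(eJ/k)\}/n. \tag{5}$$

It does not involve the conditioning of $D$. In fusion problems, where $D$ takes differences along the edges of a graph, it does not involve the spacing of the jumps.

## 3 Statistical properties

We use the same condition on the errors as Wu et al. (2022). It includes the Cauchy distribution.

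**Assumption 1** The errors are i.i.d. with a fixed distribution function $F$ and median zero. Near the origin they have a density $f$, which is continuous and positive at $0$.

It follows that there are constants $f_0,t_0,f_1>0$ with

$$f_0\min(|u|,t_0)\le|F(u)-1/2|\le f_1|u|\quad\text{for all }u. \tag{6}$$

All error bounds below hold for every solution of the optimization problem concerned.

### 3.1 A norm for a family of subspaces

A *weighted family* consists of finitely many linear subspaces $V_a$ of $R^q$ and weights $\pi_a>0$ with $\sum_a\pi_a\le1$. Put

$$d_a=\max(1,\dim V_a),\qquad L_a=\log(2/\pi_a),\qquad M_a=2\big(d_a+\sqrt{d_aL_a}+L_a\big).$$

Note that $M_a\le3(d_a+L_a)$. For a norm $\Omega$ with subdifferential $\partial\Omega$, and a standard normal vector $g$, define

$$\delta_\Omega(\beta)=E\,\mathrm{dist}^2\big(g,\partial\Omega(\beta)\big).$$

This is the usual effective dimension of a penalty at $\beta$ (Chandrasekaran et al. 2012; Oymak and Hassibi 2016).

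Every norm can be written as $\Omega(\beta)=\max_{x\in U}x'\beta$, where $U$ is its dual ball. Let $\gamma_V$ be the standard Gaussian measure on a subspace $V$, and $P_V$ the orthogonal projection on $V$. The Gaussian measure of the fibre of $U$ over $v\in V$ is

$$\varphi_{U,V}(v)=\gamma_{V^\perp}\{w\in V^\perp:v+w\in U\}.$$

**Lemma 1** *If $\|v\|_2^2+2\log\{1/\varphi_{U,V}(v)\}\le H$ for all $v\in P_VU$, then $\delta_\Omega(\beta)\le\dim V+H$ for all $\beta\in V$.*

We therefore need a dual ball with no thin fibres. The obvious candidate $\{x:\max_a\|P_{V_a}x\|_2\le r\}$ does not have this property. For the coordinate subspaces of dimension two, for example, its fibre over $(r,0)$ is a single point. Our construction deletes thin fibres repeatedly. Each deletion preserves convexity, and all deletions together remove little Gaussian mass.

**Theorem 1** *For every weighted family there is a norm $\Omega$, depending only on the family, such that*

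$$\delta_\Omega(\beta)\le M_a\qquad\text{for every }a\text{ and every }\beta\in V_a .$$

**Remark 1** There is no condition on the angles between the subspaces, on the ambient dimension, or on the position of $\beta$ in $V_a$. The coefficient 2 of $d_a$ cannot be reduced: for $N$ mutually orthogonal subspaces of dimension $d$, the supremum of $\delta_\Omega$ over their union is at least $d+(d-1)(1-1/N)$ for every norm. Theorems 4 and 5 together show that the coefficient 2 of $L_a$ cannot be reduced either.

### 3.2 Fixed design

In this subsection $X$ is fixed, $D=I_p$ and $k\ge1$.

**Assumption 2** There are $\lambda_k^u>0$, $\kappa>0$ and $\tau\in(0,1]$ such that $\|Xh\|_2^2\le n\lambda_k^u\|h\|_2^2$ for all $k$-sparse $h$, and $\|Xh\|_1\ge n\kappa\|h\|_2$ whenever

$$\beta_0+h\in K\quad\text{and}\quad\|h_B\|_1\le\|h_A\|_1+\tau\sqrt k\,\|h\|_2. \tag{7}$$

Given a weighted family in $R^p$, let $\Omega_X$ be the norm on $R^n$ that Theorem 1 provides for the subspaces $XV_a$ with the same weights. Define

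$$\hat\beta\in\arg\min_{\beta\in K}\ \|y-X\beta\|_1+3\,\Omega_X(X\beta)+n\lambda\|\beta\|_1. \tag{8}$$

The new norm absorbs the noise. The $L_1$ term serves only to keep the error in the set (7), so $\lambda$ may be much smaller than $\sqrt{\log(p)/n}$.

**Theorem 2** *Suppose that Assumptions 1 and 2 hold, that $\beta_0\in K\cap V_a$, and that for some $t>0$*

$$\frac{25}{\tau}\sqrt{\frac{\lambda_k^u(M_a+t)}{kn}}\ \le\ \lambda\ \le\ \frac{f_0t_0\kappa}{3\sqrt k}. \tag{9}$$

*Put $r=3\lambda\sqrt k/(f_0\kappa^2)$. With probability at least $1-e^{-t}$, the estimator (8) satisfies*

$$\|\hat\beta-\beta_0\|_2\le r,\qquad \|X(\hat\beta-\beta_0)\|_2\le4r\sqrt{n\lambda_k^u}.$$

*In particular, at the smallest $\lambda$ in (9),*

$$\|\hat\beta-\beta_0\|_2\le\frac{75\sqrt{\lambda_k^u}}{\tau f_0\kappa^2}\sqrt{\frac{M_a+t}{n}}.$$

Combining Theorem 2 with (4) gives the following improvement of (2).

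**Corollary 1** *Suppose that Assumptions 1 and 2 hold and $\beta_0\in K$. In each case below, assume that the interval (9) is nonempty and take its left end as $\lambda$. The bounds hold with probability at least $1-e^{-t}$, and $C$ depends only on $\lambda_k^u,\kappa,\tau,f_0$.*

*(a) For arbitrary constraints, give equal weights to the $V_S$ with $S$ feasible and $|S|=k$. Then*

$$\|\hat\beta-\beta_0\|_2^2\le C\,\frac{k-m+1+\log N_k+t}{n}.$$

*(b) Suppose, as in Wu et al. (2022), that the indices of all nonzero columns of $C_1$ belong to $A$, and let $k_0\ge m$ be their number. Give equal weights to those $V_S$ in (a) for which $S$ contains these indices. Then*

$$\|\hat\beta-\beta_0\|_2^2\le\frac Cn\Big\{k-m+1+\log\binom{p}{k-k_0}+t\Big\}.$$

For fixed $t$, the bound in (b) is at most of order $\{1+(k-m)\log p\}/n$. At $m=k$ it is of order $1/n$, whereas the square of (2) returns to $k\log(p)/n$.

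**Remark 2** For bounded $k$, Assumption 2 follows from the quantities used by Wu et al. (2022). Let $c>1$ be their tuning constant, put $\bar c=(c-1)/(c+1)$, and take $\tau=1/(c\sqrt k)$. Then (7) gives $C_1h=0$ and $\|h_A\|_1\ge\bar c\|h_B\|_1$. So $h$ lies in the cone of their Lemma 4, and $\|h\|_2\le(1+1/\bar c)\sqrt k\|h_A\|_2$. Thus $\kappa$ can be taken to be a constant multiple of the restricted eigenvalue in their equation (21). Our comparison of rates treats this eigenvalue as bounded away from zero, as Wang (2013) does. Their restricted orthogonality condition is not needed.

### 3.3 Random design

For random designs the $L_1$ term can be dropped, and $\beta_0$ need not be sparse.

**Assumption 3** The rows $x_i$ are i.i.d. and independent of the errors. There are $\kappa,\varsigma>0$ such that $E(x_i'h)^2\ge\kappa^2\|h\|_2^2$ and $\|x_i'h\|_{\psi_2}\le\varsigma\|h\|_2$ for all $h$, where $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm.

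For a nonrandom norm $\Omega$ on $R^p$, define

$$\hat\beta\in\arg\min_{\beta\in K}\ \|y-X\beta\|_1+c\sqrt n\,\Omega(\beta). \tag{10}$$

The next theorem converts $\delta_\Omega$ into an error bound. Its proof is a standard localization argument, in the spirit of Sivakumar and Banerjee (2017) and Alquier et al. (2019).

**Theorem 3** *Suppose that Assumptions 1 and 3 hold. There is $c_0$, depending only on $\varsigma$, such that for each $c\ge c_0$ there are $C,\epsilon_0>0$, depending only on $c,F,\kappa,\varsigma$, with the following property. If $\beta^*\in K$ and $t>0$ satisfy*

$$\mathcal E:=\|\beta^*-\beta_0\|_2^2+\frac{\delta_\Omega(\beta^*)+t}{n}\le\epsilon_0,$$

*then the estimator (10) satisfies $\|\hat\beta-\beta_0\|_2^2\le C\mathcal E$ with probability at least $1-2e^{-t}$.*

Now fix any $K$ and $D$. Give each feasible set $S$ of size $j\ge0$ the weight $1/\{(j+1)(j+2)N_j\}$, and let $\Omega$ be the norm of Theorem 1 for the subspaces $V_S$. It depends only on $K$ and $D$. Theorems 1 and 3 immediately give the following.

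**Corollary 2** *Under Assumptions 1 and 3, let $c\ge c_0$ and $\beta_0\in K$. With probability at least $1-2e^{-t}$,*

$$\|\hat\beta-\beta_0\|_2^2\le C\,\frac{d_A+\log N_k+\log(k+2)+t}{n},$$

*provided that the fraction is below a positive constant. Both constants depend only on $c,F,\kappa,\varsigma$.*

In particular, one convex program attains (5) at every sparsity level $k\ge1$ for which (5) is small. Its tuning uses neither $k$ nor the error distribution. By Theorem 3, if sparsity or the constraints hold only approximately, the additional cost is the squared distance from $\beta_0$ to a vector for which they hold.

### 3.4 Discussion on optimality

For Gaussian designs the constant can be made explicit.

**Theorem 4** *Suppose that Assumption 1 holds, that the $x_i$ are i.i.d. $N(0,I_p)$ and independent of the errors, and that $c>1$ is fixed. Let $\beta_0\in K$ and $\delta_\Omega(\beta_0)\le M$, where $M\to\infty$ and $M/n\to0$. Then the estimator (10) satisfies*

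$$\|\hat\beta-\beta_0\|_2^2\le\{c^2+o_P(1)\}\frac{M}{4f^2(0)\,n}.$$

Take the norm of Theorem 1 for $N$ equally weighted subspaces of dimension $o(\log N)$, with $\log N=o(n)$. The bound is then $\{c^2+o_P(1)\}\log N/\{2f^2(0)n\}$. The next theorem shows that no estimator improves on its limit as $c\downarrow1$ for all constraints and error laws. It also shows that the term $k-m$ is needed.

**Theorem 5** *For all integers $d\ge1$ and $N\ge2$ there are equality constraints and a sparsity level $k$, with $D=I_p$, such that $N_k=N$, $k-m=d$, and the following holds. Let the design be as in Theorem 4 and let the errors be Laplace. For any estimator $\tilde\beta$, with suprema over $\beta_0\in K$ having $k$ nonzero coordinates:*

*(a) if $N\to\infty$, then for each fixed $\epsilon\in(0,1)$,*

$$\sup_{\beta_0}P\Big(\|\tilde\beta-\beta_0\|_2^2>(1-\epsilon)^2\frac{\log N}{2f^2(0)n}\Big)\to1;$$

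*(b) if $d\to\infty$, then*

$$\sup_{\beta_0}P\Big(\|\tilde\beta-\beta_0\|_2^2>\frac{d-1}{32f^2(0)n}\Big)\to1.$$

## 4 The implementation for tree orders and fusion

For tree structures, a known norm already has thick fibres. Let $e_1,\dots,e_p$ be an orthonormal basis indexed by a rooted tree in which each node has at most $\Delta\ge1$ children. A *rooted subtree* is a connected set of nodes containing the root. Put $\mu=8\log(4\Delta)$, and let $\Omega_T$ be the norm with dual ball

$$U_T=\Big\{x:\sum_{j\in S}(e_j'x)^2\le\mu|S|\text{ for every rooted subtree }S\Big\}.$$

This is the tree penalty of Micchelli et al. (2013). It is also one of the submodular relaxations of Obozinski and Bach (2012), and the splitting of subtrees in our proof parallels their decomposability argument.

**Lemma 2** *If $\beta\in\mathrm{span}\{e_j:j\in S_0\}$ for a rooted subtree $S_0$, then $\delta_{\Omega_T}(\beta)\le(\mu+2)|S_0|$. Moreover, (10) with $\Omega=\Omega_T$ is the second-order cone program*

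$$\begin{aligned}\min_{\beta\in K,\ u,w\ge0}\quad&\|y-X\beta\|_1+\frac{c\sqrt{n\mu}}2\sum_{j=1}^p(u_j+w_j)\\ \text{subject to}\quad&(e_j'\beta)^2\le u_jw_j\ \text{ for all }j,\qquad u_i\ge u_j\ \text{ if }j\text{ is a child of }i.\end{aligned} \tag{11}$$

For order constraints we use the coordinate basis. For fusion on a connected graph with vertices $1,\dots,p$, list the vertices in depth-first order, as in Padilla et al. (2018). Split the list recursively into halves whose sizes differ by at most one. To each interval with at least two points attach its Haar vector: the unit vector that is supported on the interval, is constant on each half, and sums to zero. With the normalized constant vector as an extra root, this is an orthonormal basis indexed by a tree with $\Delta=2$.

**Corollary 3** *Under Assumptions 1 and 3, let $c\ge c_0$, $\beta_0\in K$ and $1\le k\le p$, and let $\hat\beta$ solve (11). Each bound below holds with probability at least $1-2e^{-t}$, provided that its fraction is below a positive constant. The constants depend only on $c,F,\kappa,\varsigma$.*

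*(a) Suppose that the constraints include $\beta_i\ge\beta_j\ge0$ whenever $j$ is a child of $i$, and that $\beta_0$ has $k$ nonzero coordinates. Then*

$$\|\hat\beta-\beta_0\|_2^2\le C\,\frac{k\log(4\Delta)+t}{n}.$$

*(b) Suppose that $\beta_0$ changes value across at most $k$ edges of a connected graph. Then, with the Haar basis above,*

$$\|\hat\beta-\beta_0\|_2^2\le C\,\frac{k\log(ep/k)+t}{n}.$$

On a path, the class in (b) contains all $\lfloor k/2\rfloor$-sparse vectors. For $k\ge2$ the bound therefore has the order of the minimax lower bound for sparse regression (Raskutti et al. 2011). No separation of the jumps is required, in contrast with the guarantee for total variation of Genzel et al. (2022). Rates of this order were known for nonconvex iterative methods based on squared loss (Baraniuk et al. 2010; Xu and Fan 2021), and the use of wavelet trees is familiar from that literature. Here they are attained by one convex program with no moment condition on the errors.

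## 5 Discussion

Under the design conditions above, a convex penalized LAD estimator can use any system of linear constraints at the model selection rate. This covers growing $k$ and $m$, inequality constraints and, for sub-Gaussian designs, generalized sparsity.

Three limitations remain. First, Theorem 1 gives no efficient algorithm. Finding sparse solutions of linear systems is already NP-hard (Natarajan 1995), so the natural question is which families besides trees admit tractable norms with thick fibres. Second, the fixed design estimator in Corollary 1 is tuned with $k$, $m$ and the confidence level. Third, Theorem 5 is a worst-case statement. For particular constraints, many of the subspaces $V_S$ may nearly coincide, and the minimax rate can then be smaller than (3).

## Appendix A

We use two published results.

- **(R1)** A marginal of a log-concave function is log-concave (Prékopa 1973).
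- **(R2)** If $G$ has standard Gaussian measure $\gamma(G)>0$, then $E\,\mathrm{dist}^2(g,G)\le2\log\{1/\gamma(G)\}$. This is the transportation inequality of Talagrand (1996), applied to $\gamma$ conditioned on $G$.

**Proof of Lemma 1** The set $\partial\Omega(\beta)$ consists of the maximizers of $x'\beta$ over $U$. Let $x$ be one of them, and put $v=P_Vx$ and $G=\{w\in V^\perp:v+w\in U\}$. Since $\beta\in V$, every point of $v+G$ is also a maximizer. By (R2),

$$\delta_\Omega(\beta)\le E\|P_Vg-v\|_2^2+E\,\mathrm{dist}^2(P_{V^\perp}g,G)\le\dim V+\|v\|_2^2+2\log\frac1{\varphi_{U,V}(v)}.\qquad\square$$

**Proof of Theorem 1** The argument is a continuous analogue of the classical deletion of vertices of small degree from a graph. Write $P_a=P_{V_a}$. Define $\alpha_a\in(0,1)$ and a threshold function on $V_a$ by

$$\frac{\alpha_a}{1-\alpha_a}=2\sqrt{L_a/d_a},\qquad \vartheta_a(v)=\frac{\pi_a}2(1-\alpha_a)^{d_a/2}\exp\big(\alpha_a\|v\|_2^2/2\big).$$

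Since $\dim V_a\le d_a$, we have $\int\vartheta_a\,d\gamma_{V_a}\le\pi_a/2$.

*Construction.* Let $U_0$ be the closed ball of radius $2\sqrt q$ about the origin. Markov's inequality gives $\gamma(U_0)\ge3/4$. Let $a(0),a(1),\dots$ run cyclically through the indices. At step $j$, with $a=a(j)$, put

$$G_j=\{v\in V_a:\varphi_{U_j,V_a}(v)\ge\vartheta_a(v)\},\qquad U_{j+1}=\{x\in U_j:P_ax\in G_j\}.$$

Finally let $U=\bigcap_jU_j$.

*Convexity.* Suppose that $U_j$ is compact, convex and symmetric. Then $\varphi_{U_j,V_a}$ is even, and it is log-concave by (R1). It is upper semicontinuous by the reverse Fatou lemma, because $U_j$ is closed. The ratio $\varphi_{U_j,V_a}/\vartheta_a$ has the same three properties, so $G_j$ is closed, convex and symmetric. By induction all $U_j$, and hence $U$, are compact, convex and symmetric.

*Mass removed.* Let $E_j=P_aU_j\setminus G_j$, where $a=a(j)$. By Fubini's theorem,

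$$\gamma(U_j\setminus U_{j+1})=\int_{E_j}\varphi_{U_j,V_a}\,d\gamma_{V_a}\le\int_{E_j}\vartheta_a\,d\gamma_{V_a}.$$

If $l>j$ and $a(l)=a$, then $E_l\subset P_aU_l\subset G_j$. So the sets $E_j$ that belong to one index $a$ are disjoint, and all steps with that index together remove mass at most $\pi_a/2$. Hence $\gamma(U)\ge3/4-1/2>0$. Therefore $U$ has nonempty interior, and $\Omega(\beta)=\max_{x\in U}x'\beta$ is a norm.

*Fibres of the limit.* Let $v\in P_aU$. Then $v\in G_j$ for each of the infinitely many $j$ with $a(j)=a$. The fibres of $U_j$ over $v$ decrease to the fibre of $U$, so $\varphi:=\varphi_{U,V_a}(v)\ge\vartheta_a(v)$. Dropping the index $a$, this says

$$\alpha\|v\|_2^2+2\log(1/\varphi)\le2L-d\log(1-\alpha).$$

Now use $\varphi\le1$, $\alpha<1$ and $-\log(1-\alpha)\le\alpha+\alpha^2/\{2(1-\alpha)\}$ to obtain

$$\|v\|_2^2+2\log(1/\varphi)\le\frac{2L}\alpha+d+\frac{d\alpha}{2(1-\alpha)}=d+2\sqrt{dL}+2L.$$

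This last computation is the one behind the chi-square bound of Laurent and Massart (2000). Lemma 1 completes the proof. $\square$

**Proof of the bound in Remark 1** Let $b$ be the maximum of $\Omega$ over the unit vectors of the union, attained in $V_1$, say. Then $\|P_ax\|_2\le b$ for all $a$ and all $x$ in the dual ball. Given $\epsilon\in(0,b)$, choose a unit vector $\beta\in V_1$ at which $\Omega|_{V_1}$ is differentiable and $\Omega(\beta)\ge b-\epsilon$. All $x\in\partial\Omega(\beta)$ have the same projection $v=P_1x$, and $\|v\|_2\ge v'\beta\ge b-\epsilon$. By orthogonality and Jensen's inequality,

$$\delta_\Omega(\beta)\ge d+(b-\epsilon)^2+(N-1)\big(E\|P_1g\|_2-b\big)_+^2.$$

Let $\epsilon\to0$, minimize over $b$, and use $(E\|P_1g\|_2)^2\ge d-1$. $\square$

**Proof of Lemma 2** Work in the coordinates of the basis $(e_j)$, and let $V$ be the coordinate space of $S_0$. Let $v\in P_VU_T$. Then $\|v\|_2^2\le\mu|S_0|$.

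Call a node *adjacent* if it is outside $S_0$ and its parent is in $S_0$. There are at most $\Delta|S_0|$ adjacent nodes. Say that $w\in V^\perp$ is *good at $j$* if $\|w_{S'}\|_2^2\le\mu|S'|$ for every connected set $S'$ with top node $j$. Any rooted subtree $S$ is the disjoint union of the rooted subtree $S\cap S_0$ and of connected sets whose top nodes are adjacent. So $v+w\in U_T$ whenever $w$ is good at all adjacent nodes.

The number of connected sets of size $s$ with a given top node is at most the Fuss–Catalan number $\binom{\Delta s}{s}/\{(\Delta-1)s+1\}\le(e\Delta)^s$. Also $P(\chi_s^2>\mu s)\le2^{s/2}e^{-\mu s/4}$. A standard normal $w$ therefore fails to be good at $j$ with probability at most

$$\sum_{s\ge1}\Big(\frac{\sqrt2\,e}{16\Delta}\Big)^s\le\frac1{3\Delta}.$$

These events are independent for distinct adjacent nodes. Hence

$$\varphi_{U_T,V}(v)\ge\{1-1/(3\Delta)\}^{\Delta|S_0|}\ge(2/3)^{|S_0|}.$$

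Since $2\log(3/2)<1$, Lemma 1 gives the first claim.

For the second claim, attach a multiplier $\nu_S\ge0$ to each constraint defining $U_T$. The origin is strictly feasible, so there is no duality gap. Put $u_j=2\sqrt\mu\sum_{S\ni j}\nu_S$. By decomposition into level sets, these $u$ are exactly the nonnegative vectors that do not increase from parent to child. Maximizing the Lagrangian in $x$ gives, with $0/0=0$,

$$\Omega_T(\beta)=\frac{\sqrt\mu}2\min_u\sum_j\Big\{\frac{(e_j'\beta)^2}{u_j}+u_j\Big\}.$$

This is (11). $\square$

**Proof of Corollary 3** In (a), the support of $\beta_0$ is a rooted subtree. In (b), a depth-first traversal crosses each edge at most twice, so the reordered vector has at most $2k$ jumps. A Haar coefficient vanishes unless its interval contains a jump. The intervals containing a jump, together with the extra root, form a rooted subtree $S_0$. At level $l$ there are at most $\min(2^l,2k)$ such intervals, and only levels with $2^l<p$ occur. Thus $|S_0|\le4k+2k\log_2(p/k)$. In both cases, apply Lemma 2 and Theorem 3 with $\beta^*=\beta_0$. $\square$

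## Appendix B

Put $\ell_i(u)=|\varepsilon_i-u|-|\varepsilon_i|$ and $\bar\ell(u)=E\ell_i(u)=\int_0^u\{2F(z)-1\}dz$. By (6),

$$f_0|u|\min(|u|,t_0)\le2f_0\int_0^{|u|}\min(z,t_0)\,dz\le\bar\ell(u)\le f_1u^2. \tag{12}$$

For a norm $\Omega$ and a base point $\beta$, let $\psi(h)=\Omega(\beta+h)-\Omega(\beta)$. Every $v\in\partial\Omega(\beta)$ satisfies $v'h\le\psi(h)$. So for all $x$ and $h$,

$$x'h\le\psi(h)+\|h\|_2\,\mathrm{dist}\big(x,\partial\Omega(\beta)\big). \tag{13}$$

We use the functional Hoeffding inequality (Wainwright 2019, Theorem 3.26).

- **(R3)** Let $Z=\sup_\theta\sum_iY_{i,\theta}$, where the families $(Y_{i,\theta})_\theta$ are independent over $i$ and $Y_{i,\theta}$ lies in a fixed interval of length $l_{i,\theta}$. Then $P(Z>EZ+2\sqrt{vt})\le e^{-t}$, where $v=\sup_\theta\sum_il_{i,\theta}^2$.

We also need a form of the contraction principle of Ledoux and Talagrand (1991) that allows an offset. We include its proof.

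**Lemma 3** *Let $\xi_1,\dots,\xi_n$ be independent random 2-Lipschitz functions with $E\xi_i(u)=0$ for all $u$. Let $s$ be a vector of independent fair signs. For a bounded function $\Lambda$ on a bounded subset of $R^n$,*

$$E\sup_\theta\Big\{\Lambda(\theta)+\sum_i\xi_i(\theta_i)\Big\}\le E\sup_\theta\{\Lambda(\theta)+2s'\theta\}\le E\sup_\theta\{\Lambda(\theta)+3g'\theta\}.$$

**Proof** Replace $\xi_i(\theta_i)$ by $2s_i\theta_i$ one index at a time, conditioning on the other terms and absorbing them into $\Lambda$. Let $m_\pm=\sup_\theta\{\Lambda(\theta)\pm2\theta_i\}$, $\bar m=(m_++m_-)/2$ and $u=(m_+-m_-)/4$. Then $\Lambda(\theta)\le\bar m-2|\theta_i-u|$, so $\Lambda(\theta)+\xi_i(\theta_i)\le\bar m+\xi_i(u)$ for all $\theta$. The right side has mean $\bar m=E\sup_\theta\{\Lambda(\theta)+2s_i\theta_i\}$. This proves the first inequality.

For the second, $E(\sqrt{2\pi}\,g\mid\mathrm{sign}\,g)=2\,\mathrm{sign}\,g$, so Jensen's inequality gives the bound with $\sqrt{2\pi}$ in place of 3. The function $b\mapsto E\sup_\theta\{\Lambda(\theta)+bg'\theta\}$ is even and convex, hence nondecreasing for $b\ge0$, and $\sqrt{2\pi}<3$. $\square$

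**Proof of Theorem 2** Let $\nu=\sqrt{\lambda_k^u}$ and $\rho=5\nu r\sqrt n$. Define $\psi$ from $\Omega_X$ at the base point $X\beta_0\in XV_a$, and put

$$Z=\sup_{\|\theta\|_2\le\rho}\Big\{\sum_i[\bar\ell(\theta_i)-\ell_i(\theta_i)]-3\psi(\theta)\Big\}.$$

Lemma 3, (13) and Theorem 1 give

$$EZ\le3E\sup_{\|\theta\|_2\le\rho}\{g'\theta-\psi(\theta)\}\le3\rho\sqrt{M_a}.$$

Since $|\ell_i(\theta_i)|\le|\theta_i|$, (R3) applies with $v=4\rho^2$. Thus, with probability at least $1-e^{-t}$,

$$Z\le\rho\big(3\sqrt{M_a}+4\sqrt t\big)\le5\rho\sqrt{M_a+t}\le n\tau\lambda\sqrt k\,r,$$

where the last step uses the lower bound in (9). We work on this event.

Let $Q(h)$ be the objective in (8) at $\beta_0+h$ minus its value at $\beta_0$. Consider any $h$ with $\beta_0+h\in K$, $Q(h)\le0$ and $\|Xh\|_2\le\rho$. Since $\|\beta_0+h\|_1-\|\beta_0\|_1\ge\|h_B\|_1-\|h_A\|_1$, we have

$$\frac1n\sum_i\bar\ell(x_i'h)+\lambda\|h_B\|_1\le\lambda\|h_A\|_1+\tau\lambda\sqrt k\,r. \tag{14}$$

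Suppose that $\|h\|_2\ge r$. Then (14) shows that $h$ satisfies (7), and that the first term of (14) is at most $2\lambda\sqrt k\|h\|_2$. On the other hand, the integral in (12) is convex and increasing in $|u|$. Jensen's inequality and Assumption 2 therefore give

$$\frac1n\sum_i\bar\ell(x_i'h)\ge f_0\kappa\|h\|_2\min(\kappa r,t_0)=3\lambda\sqrt k\|h\|_2,$$

because $\kappa r\le t_0$ by the upper bound in (9). This is a contradiction, so $\|h\|_2<r$.

Now (14) gives $\|h\|_1\le2\|h_A\|_1+\sqrt k\,r\le3\sqrt k\,r$. Split the coordinates of $h$ into blocks of size $k$ in decreasing order of magnitude. The $L_2$ norm of each block after the first is at most $k^{-1/2}$ times the $L_1$ norm of the preceding block. Hence

$$\|Xh\|_2\le\nu\sqrt n\big(\|h\|_2+\|h\|_1/\sqrt k\big)\le4\nu r\sqrt n<\rho. \tag{15}$$

Finally, $\hat h=\hat\beta-\beta_0$ satisfies $Q(\hat h)\le0$. If $\|X\hat h\|_2>\rho$, then by convexity some point $h$ of the segment from $0$ to $\hat h$ has $\beta_0+h\in K$, $Q(h)\le0$ and $\|Xh\|_2=\rho$. This contradicts (15). So the preceding bounds apply to $\hat h$. $\square$

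## Appendix C

For a bounded set $T$, write $w(T)=E\sup_{h\in T}g'h$ and $\mathrm{rad}(T)=\sup_{h\in T}\|h\|_2$. We use two results from Vershynin (2018, Theorems 8.5.5, 8.6.1 and 8.7.1). In both, $C$ is an absolute constant.

- **(R4)** Suppose that $0\in T$, $Y_0=0$ and $\|Y_h-Y_{\tilde h}\|_{\psi_2}\le b\|h-\tilde h\|_2$ on $T$. Then $E\sup_T|Y_h|\le Cb\,w(T)$. Moreover $\sup_T|Y_h|\le Cb\{w(T)+\sqrt t\,\mathrm{rad}(T)\}$ with probability at least $1-2e^{-t}$.
- **(R5)** For a matrix $G$ with independent standard normal entries, $E\sup_{u\in T_1,h\in T_2}u'Gh\le C\{w(T_1)\mathrm{rad}(T_2)+w(T_2)\mathrm{rad}(T_1)\}$.

**Proof of Theorem 3** Let $e_*=\|\beta^*-\beta_0\|_2$ and $r=\sqrt{\{\delta_\Omega(\beta^*)+t\}/n}$. Define $\psi$ at the base point $\beta^*$, and put $\Psi(h)=c\psi(h)/\sqrt n$. Let $Q(h)$ be $1/n$ times the objective in (10) at $\beta^*+h$, minus the same quantity at $\beta^*$.

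Put $\mathcal R(\beta)=E\bar\ell\{x_1'(\beta-\beta_0)\}\ge0$. By (12), $f_0(u^2-u^4/t_0^2)\le\bar\ell(u)\le f_1u^2$. Assumption 3 then yields constants $c_1,c_2,\rho_0>0$ such that

$$\mathcal R(\beta)\le c_1\|\beta-\beta_0\|_2^2\ \text{ for all }\beta,\qquad\mathcal R(\beta)\ge c_2\|\beta-\beta_0\|_2^2\ \text{ if }\|\beta-\beta_0\|_2\le\rho_0.$$

For $\rho,u>0$ let

$$T=\{h:\beta^*+h\in K,\ \|h\|_2\le\rho,\ \Psi(h)\le u\}. \tag{16}$$

If $Q>0$ at all points of $T$ where $\|h\|_2=\rho$ or $\Psi(h)=u$, then every minimizer lies in $T$. Otherwise the segment from $0$ to the minimizer would contain such a point, and $Q\le0$ on that segment by convexity.

Putting $x=g$ in (13) and taking expectations gives

$$\Psi(h)\ge-cr\|h\|_2,\qquad w(T)\le\sqrt n\,u/c+\rho\sqrt{\delta_\Omega(\beta^*)}. \tag{17}$$

Each absolute loss changes by at most $|x_i'(h-\tilde h)|$ between $h$ and $\tilde h$. So $\sqrt n(Q-EQ)$, a normalized sum of independent centred terms, satisfies the hypothesis of (R4) with $b$ a multiple of $\varsigma$. With probability at least $1-2e^{-t}$,

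$$\sup_T|Q-EQ|\le c_3(u/c+2\rho r),$$

where $c_3$ depends only on $\varsigma$. Set $c_0=2c_3$ and $u=4(c_1e_*^2+2c_3\rho r)$. On this event, for all $h\in T$,

$$Q(h)\ge\mathcal R(\beta^*+h)+\Psi(h)-3u/4.$$

The right side is positive if $\Psi(h)=u$. Take $\rho=c_4(e_*+r)$ with $c_4\ge2$. If $\|h\|_2=\rho$ and $2\rho\le\rho_0$, then

$$Q(h)\ge\rho^2\Big(\frac{c_2}4-\frac{c+6c_3}{c_4}-\frac{3c_1}{c_4^2}\Big).$$

Choose $c_4$ to make this positive, and then $\epsilon_0$ so that $2\rho\le\rho_0$. Every minimizer then lies in $T$, and $\|\hat\beta-\beta_0\|_2\le(c_4+1)(e_*+r)$. $\square$

**Proof of Theorem 4** Keep the notation above with $\beta^*=\beta_0$, but now let $r=\sqrt{M/n}\to0$. Put $z_i=\mathrm{sign}(\varepsilon_i)x_i$. These vectors are i.i.d. $N(0,I_p)$ and independent of the errors. Let $G$ be the matrix with rows $z_i'$, and let $g=n^{-1/2}\sum_iz_i$. Then

$$Q(h)=W(h)-g'h/\sqrt n+\Psi(h),\qquad W(h)=\frac2n\sum_i(z_i'h-|\varepsilon_i|)_+\ge0.$$

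Define $T$ by (16) with $\rho=2cr/f(0)$ and $u=3\rho r/(1-1/c)$. By (17), $w(T)=O(\sqrt n\,r^2)$. We first show that

$$\sup_{h\in T}\big|W(h)-f(0)\|h\|_2^2\big|=o_P(r^2). \tag{18}$$

Since $\bar\ell(z)/z^2$ is bounded and tends to $f(0)$ as $z\to0$, dominated convergence gives $EW(h)=f(0)\|h\|_2^2+o(r^2)$ uniformly on $T$. Let $\eta=r^{1/3}$, and write $W=W_1+W_2$ with

$$W_1(h)=\frac2n\sum_i\{\min(z_i'h,\eta)-|\varepsilon_i|\}_+,\qquad0\le W_2(h)\le\frac2n\sum_i(z_i'h-\eta)_+.$$

Only the indices with $|\varepsilon_i|<\eta$ contribute to $W_1$, and their number $n_\eta$ has mean at most $2f_1\eta n$. Symmetrize, condition on the errors, and apply (R4). This gives

$$E\sup_T|W_1-EW_1|\le C\,E(\sqrt{n_\eta})\,w(T)/n=O(\sqrt\eta\,r^2)=o(r^2).$$

For $W_2$, we have $EW_2(h)\le2E|z_1'h|^3/\eta^2=o(r^2)$ uniformly on $T$. By (R5), $\sup_T\|Gh\|_2=O_P(\sqrt n\,r)$. So the number of indices with $z_i'h>\eta$ is $O_P(nr^{4/3})$ uniformly on $T$, and with probability tending to one it never exceeds $l=\lceil nr^{5/4}\rceil$.

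The set $T_1$ of 0–1 vectors with at most $l$ ones has radius $\sqrt l$ and width at most $l\sqrt{2\log(en/l)}$. Applying (R5) to $T_1$ and $T$ gives

$$\sup_TW_2=O_P\Big(r^{21/8}+r^{9/4}\sqrt{\log(1/r)}\Big)=o_P(r^2).$$

This proves (18).

The function $b\mapsto E\,\mathrm{dist}(bg,\partial\Omega(\beta_0))$ is even and convex, so it is at most $\sqrt M$ at $b=1$ and at $b=1/c$. By Gaussian concentration, both distances are at most $\sqrt M+O_P(1)$. Since $M\to\infty$, (13) gives, for all $h$ simultaneously,

$$\frac{g'h}{\sqrt n}\le\frac{\Psi(h)}c+\{1+o_P(1)\}r\|h\|_2,\qquad\frac{g'h}{\sqrt n}\le\Psi(h)+\{c+o_P(1)\}r\|h\|_2. \tag{19}$$

At points of $T$ with $\Psi(h)=u$, the first inequality gives $Q(h)\ge\{2-o_P(1)\}\rho r$. At points of $T$ with $\|h\|_2=\rho$, the second inequality and (18) give $Q(h)\ge\{c-o_P(1)\}\rho r$. Hence every minimizer $\hat h$ lies in $T$ with probability tending to one.

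Fix $\epsilon\in(0,1)$. We have $Q(\hat h)\le Q((1-\epsilon)\hat h)$ and $\Psi((1-\epsilon)\hat h)\le(1-\epsilon)\Psi(\hat h)$. Therefore

$$W(\hat h)-W((1-\epsilon)\hat h)\le\epsilon\{g'\hat h/\sqrt n-\Psi(\hat h)\}.$$

By (18) and (19),

$$(2-\epsilon)f(0)\|\hat h\|_2^2\le cr\|\hat h\|_2+o_P(r^2).$$

As $\epsilon$ is arbitrary, $\|\hat h\|_2\le cr/\{2f(0)\}+o_P(r)$. $\square$

**Proof of Theorem 5** Take $d-1$ free coordinates and $N$ blocks of $d$ coordinates, and require equality within each block. Let $k=2d-1$. A feasible support of size $k$ consists of all free coordinates and one block. Thus $N_k=N$, $m=d-1$ and $k-m=d$.

We use a standard change of measure. The error density is $e^{-|u|/\sigma}/(2\sigma)$, where $\sigma=1/\{2f(0)\}$. Let $\beta_0=\bar\beta+h$, where $\bar\beta$ is fixed and $h$ is drawn from a prior on the sphere of radius $\rho$. Put $I=n\rho^2/(2\sigma^2)$.

Under $\bar\beta+h$, the log likelihood ratio against $\bar\beta$ is $\sum_i(|\varepsilon_i+x_i'h|-|\varepsilon_i|)/\sigma$. Its mean is at most $I$, because $\bar\ell(u)\le f(0)u^2$ here. Its variance is at most $n\rho^2/\sigma^2=2I$.

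Let $\tilde h=\tilde\beta-\bar\beta$. If $\|\tilde h-h\|_2^2\le(1-\epsilon)\rho^2$, then $\tilde h\ne0$ and $\tilde h'h/\|\tilde h\|_2\ge\sqrt\epsilon\,\rho$. Let $q_\epsilon$ be the largest prior probability of $\{v'h\ge\sqrt\epsilon\,\rho\}$ over unit vectors $v$. Split according to whether the log likelihood ratio exceeds $I+x$, apply Chebyshev's inequality, and average over the prior. For every $x>0$ this gives

$$P\big(\|\tilde\beta-\beta_0\|_2^2\le(1-\epsilon)\rho^2\big)\le\frac{2I}{x^2}+e^{I+x}q_\epsilon. \tag{20}$$

For (a), let $\bar\beta$ be the indicator of the free coordinates, and let $h/\rho$ be the normalized indicator of a uniformly chosen block. Bessel's inequality gives $q_\epsilon\le1/(\epsilon N)$. Take $I=(1-\epsilon)\log N$ and $x=(\epsilon/2)\log N$.

For (b), let $\bar\beta$ be the indicator of the first block, and give $h$ independent, equally likely entries $\pm\rho/\sqrt{d-1}$ on the free coordinates. With $\epsilon=1/2$, Hoeffding's inequality gives $q_\epsilon\le e^{-(d-1)/4}$. Take $I=(d-1)/8$ and $x=(d-1)/16$.

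In both cases the right side of (20) tends to zero, and $(1-\epsilon)\rho^2$ is the stated threshold. $\square$
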